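# On the Label-Free Complexity of Fixed-Budget Best-Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaufmann, Cappé and Garivier (2016) compared the fixed-budget and fixed-confidence complexities of two-armed bandits. They left open whether their fixed-confidence lower bound for $K$ arms has a fixed-budget counterpart. We answer this question for one-parameter exponential families. Their fixed-budget complexity turns out to depend on the two best arms only, because a strategy may favor one label. We therefore study the worst case over relabellings of the arms, which was known up to a factor $\log K$, and determine it up to an additive two-armed term. When the suboptimal arms are numerous and closely spaced, it is asymptotically equal to the fixed-confidence complexity. When they form separated clusters, it can be much smaller. For Gaussian arms, the largest ratio of the fixed-confidence complexity to the label-free one is $(\gamma+o(1))\log K$, where $\gamma=\max_{s>0}(1-e^{-s})^2/(2s)=0.2036\ldots$ The proofs rest on a change of measure indexed by doubly stochastic matrices and on a sampling rule that matches it.

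## 1. Introduction

We consider $K\ge2$ arms from a canonical exponential family. The densities are $f_\theta(z)=\exp(\theta z-b(\theta))$ with respect to a measure $\xi$, where $\theta$ lies in an open interval $\Theta$ and $b''>0$. The Kullback-Leibler divergence is
$$\mathrm{KL}(\theta,\theta')=b(\theta')-b(\theta)-b'(\theta)(\theta'-\theta).$$
Throughout, $\nu$ is a bandit model with parameters $\theta_1>\theta_2\ge\dots\ge\theta_K$. A strategy with budget $t$ draws $t$ samples adaptively and recommends an arm. We write $p_t(\nu)$ for its probability of error. A family of strategies is *consistent* if this probability tends to zero on every model with a unique best arm.

Kaufmann, Cappé and Garivier (2016), hereafter KCG, define two complexities:
$$\kappa_C(\nu)=\inf_{\text{PAC}}\ \limsup_{\delta\to0}\frac{\mathbb E_\nu[\tau_\delta]}{\log(1/\delta)},\qquad
\kappa_B(\nu)=\inf_{\text{consistent}}\Big(\limsup_{t\to\infty}-\tfrac1t\log p_t(\nu)\Big)^{-1}.$$
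The first infimum is over sequential strategies, with stopping times $\tau_\delta$, that err with probability at most $\delta$ on every model. For two Gaussian arms, KCG show that $\kappa_B=\kappa_C$. For $K$ arms, their Theorem 4 implies
$$\kappa_C(\nu)\ \ge\ H(\nu):=\sum_{a=2}^K\frac1{\mathrm{KL}(\theta_a,\theta_1)}.\tag{1}$$
They did not obtain a comparable bound with a fixed budget.

For $\kappa_B$ there is no such bound. A consistent strategy can bet on arm 1 and ignore almost all the others, so that $\kappa_B(\nu)$ depends only on $\theta_1$ and $\theta_2$ (Proposition 4). To exclude such bets, let $\nu^\pi$ be the model in which arm $a$ has parameter $\theta_{\pi(a)}$, for a permutation $\pi$. We define the *label-free complexity*
$$\kappa_S(\nu)=\inf_{\text{consistent}}\Big(\limsup_{t\to\infty}-\tfrac1t\log \max_\pi p_t(\nu^\pi)\Big)^{-1}.$$
Equivalently, the infimum defining $\kappa_B$ is restricted to strategies that begin by shuffling the arms at random. As for $\kappa_B$, the strategy may be tuned to $\nu$. Our aim is to evaluate $\kappa_S$ and compare it with $\kappa_C$, leading constants included.

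### 1.1 Related Works

The closest earlier result is due to Audibert, Bubeck and Munos (2010). They prove a lower bound for the worst relabelling, and an upper bound for an algorithm tuned with the value of $H$. For Gaussian arms, their arguments place $\kappa_S(\nu)$ between constant multiples of
$$H_2(\nu)=\max_{a\ge2}\frac{a}{\mathrm{KL}(\theta_a,\theta_1)}$$
and of $H(\nu)$. These quantities can differ by a factor of order $\log K$. Barrier, Garivier and Stoltz (2023) obtain bounds of type $H_2$ for general models, under structural assumptions on the strategy.

Theorem 16 of KCG features $H$ in place of $H_2$, but its alternative models are not relabellings of $\nu$. The same holds for Carpentier and Locatelli (2016), who show that adapting to an unknown $H$ costs a factor $\log K$. What one strategy can achieve on all models at once is studied further by Komiyama, Tsuchiya and Honda (2022), Degenne (2023), Goldberger (2026) and Balagopalan et al. (2026). That question differs from ours, which concerns a given model.

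The fixed-confidence complexity was determined by Garivier and Kaufmann (2016). Their result can be written
$$\kappa_C(\nu)=\min\Big\{\sum_a n_a\ :\ n\in\mathbb R_+^K,\ \inf_\theta\big[n_1\mathrm{KL}(\theta_1,\theta)+n_a\mathrm{KL}(\theta_a,\theta)\big]\ge1\ \ \forall a\ge2\Big\}.\tag{2}$$
They also conjecture a fixed-budget lower bound, which for Gaussian arms reads $p_t(\nu)\gtrsim e^{-t/\kappa_C(\nu)}$. Relabellings are used in the fixed-confidence setting by Simchowitz, Jamieson and Recht (2017), among others.

Finally, deciding among the models $\nu^\pi$ is a controlled sensing problem with a fixed sample size. For such problems, Nitinawarat, Atia and Veeravalli (2013) give bounds on the adaptive error exponent that do not match in general.

### 1.2 Content of the Paper

Section 2 introduces an information quantity $J(\nu)$ and derives a lower bound from it. Section 3 gives a matching algorithm and proves that $|\kappa_S-1/J|\le\kappa_B$ for every model (Theorem 5).

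Section 4 shows that (1) carries over to $\kappa_S$, with constant one, for many closely spaced arms.

Section 5 treats Gaussian models. Theorem 9 gives the largest ratio $\kappa_C/\kappa_S$, with its exact constant. Theorem 12 gives an explicit formula for $\kappa_S$, valid for every model up to a factor of order $\log\log K$.

## 2. Generic Lower Bound in the Fixed-Budget Setting

For a probability vector $p$ on $\{1,\dots,K\}$, let $\bar\theta(p)=\sum_up_u\theta_u$ and
$$C(p)=\sum_up_ub(\theta_u)-b(\bar\theta(p))=-\log\int\prod_uf_{\theta_u}^{p_u}\,d\xi .$$
The integral is the classical Hellinger transform. The function $C$ is continuous, concave and nonnegative. Expanding the divergences gives, for every $\theta\in\Theta$,
$$\sum_up_u\mathrm{KL}(\theta,\theta_u)=C(p)+\mathrm{KL}(\theta,\bar\theta(p)).\tag{3}$$

Let $e_u$ be the point mass at $u$, and set
$$c^*=\max_{\alpha\in[0,1]}C(\alpha e_1+(1-\alpha)e_2),\qquad I^*=C\big(\tfrac12e_1+\tfrac12e_2\big).$$
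These are the quantities of KCG's Theorem 12 for the two best arms. In particular, $c^*$ is their Chernoff information. Concavity gives $I^*\le c^*\le2I^*$. Differentiating in $\theta_u$ shows that
$$C(\alpha e_1+(1-\alpha)e_u)\ge C(\alpha e_1+(1-\alpha)e_2)\qquad(u\ge2).\tag{4}$$

We write $P_a$ for row $a$ of a doubly stochastic matrix $P$. The entry $P_{au}$ should be read as the probability that a random relabelling gives arm $a$ the parameter $\theta_u$.

**Lemma 1.** *Let $P$ be doubly stochastic, with $P_{a1}\le\varepsilon<1$ for all $a$. Every strategy with budget $t$ satisfies*
$$\max_\pi p_t(\nu^\pi)\ge\exp\Big(-\frac{t\max_aC(P_a)+\log2}{1-\varepsilon}\Big).$$
*In particular, $\kappa_S(\nu)\ge(1-\varepsilon)/\max_aC(P_a)$.*

**Proof.** Let $N_a$ be the number of draws of arm $a$, and let $d$ be the binary relative entropy. Lemma 1 of KCG gives the first inequality below, for any parameter vectors $\lambda,\lambda'\in\Theta^K$ and any event $\mathcal E$ determined by the experiment:
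$$\sum_a\mathbb E_\lambda[N_a]\,\mathrm{KL}(\lambda_a,\lambda'_a)\ge d\big(\mathbb P_\lambda(\mathcal E),\mathbb P_{\lambda'}(\mathcal E)\big)\ge\mathbb P_\lambda(\mathcal E)\log\frac1{\mathbb P_{\lambda'}(\mathcal E)}-\log2.\tag{5}$$
Take $\lambda_a=\bar\theta(P_a)$. Let $r_a$ be the probability of recommending $a$ under $\lambda$, and let $\bar p=\max_\pi p_t(\nu^\pi)$. Apply (5) with $\lambda'=\nu^\pi$ and the event that $\pi^{-1}(1)$ is not recommended:
$$\sum_a\mathbb E_\lambda[N_a]\,\mathrm{KL}(\lambda_a,\theta_{\pi(a)})\ge(1-r_{\pi^{-1}(1)})\log(1/\bar p)-\log2 .$$

By Birkhoff's theorem, there is a random permutation with $\mathbb P(\pi(a)=u)=P_{au}$. We average over it. By (3), the left side becomes $\sum_a\mathbb E_\lambda[N_a]C(P_a)\le t\max_aC(P_a)$. The mean of $r_{\pi^{-1}(1)}$ is $\sum_aP_{a1}r_a\le\varepsilon$. ∎

Comparing one auxiliary model with many alternatives is a known device (Audibert et al., 2010; Komiyama et al., 2022; Degenne, 2023). Here the matrix $P$ selects both. This leads to the definition
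$$J(\nu)=\min\Big\{\max_aC(P_a)\ :\ P\text{ doubly stochastic},\ P_{a1}\le\tfrac12\text{ for all }a\Big\}.\tag{6}$$
A matrix in (6) hides the position of the best arm, and $C(P_a)$ measures how informative a draw of arm $a$ then is.

**Lemma 2.** *If $p_1\le1/2$, then $C(p)\ge2p_1I^*$. Moreover, $0<J(\nu)\le I^*$ and*
$$\kappa_S(\nu)\ge\frac1{J(\nu)}-\frac1{2I^*}.$$

**Proof.** Let $p'$ be $p$ conditioned on $\{2,\dots,K\}$. Then
$$p=2p_1\sum_{u\ge2}p'_u\,\frac{e_1+e_u}2+(1-2p_1)p'.$$
The first claim follows from concavity and (4). It implies $J>0$, since some row of $P$ has $P_{a1}>0$. Replacing the first two rows of the identity matrix by their average shows that $J\le I^*$.

An optimal $P$ in (6) has $P_{a1}\le J/(2I^*)$ for all $a$. Lemma 1 with $\varepsilon=J/(2I^*)$ gives the last claim. ∎

## 3. A Matching Algorithm

### 3.1 Enforcing Consistency

Suppose that some procedure has produced a *candidate* arm. Let $\alpha^*\in(0,1)$ attain the maximum defining $c^*$. With a total budget $t$, the *confirmation step* of length $n'$ uses fresh samples as follows.

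1. Draw every arm $\lfloor\sqrt t\rfloor$ times, and call the empirical best arm the *challenger*.
2. If the challenger is the candidate, recommend it.
3. Otherwise, draw the candidate $\lceil\alpha^*n'\rceil$ times and the challenger $n'-\lceil\alpha^*n'\rceil$ times. Recommend the one with the larger empirical mean on these draws.

**Lemma 3.** *If $n'\to\infty$ with $t$, the resulting strategy is consistent, however the candidate is chosen. On $\nu^\pi$, its probability of error is at most*
$$\mathbb P_{\nu^\pi}(\text{the candidate is wrong})+e^{-n'(c^*-o(1))}.$$

**Proof.** Consider any model with a unique best arm. By the law of large numbers, with probability tending to one, this arm is the challenger and wins step 3 whenever that step takes place. This proves consistency.

Suppose now that the candidate has parameter $\theta_1$ and the challenger has parameter $\theta_u$, with $u\ge2$. Let $X$ and $Y$ be the sums of their samples in step 3, and let $\alpha=\lceil\alpha^*n'\rceil/n'$. An error requires $\alpha Y\ge(1-\alpha)X$. By Markov's inequality, as in KCG's analysis of static strategies, this has probability at most
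$$\mathbb E\,e^{(\theta_1-\theta_u)(\alpha Y-(1-\alpha)X)}=e^{-n'C(\alpha e_1+(1-\alpha)e_u)}.$$
We conclude with (4) and $\alpha\to\alpha^*$. ∎

**Proposition 4.** *For every $K$, $\kappa_B(\nu)=1/c^*$.*

**Proof.** For the upper bound, take arm 1 as the candidate and $n'=t-K\lfloor\sqrt t\rfloor$.

The lower bound is known (KCG for $K=2$; Barrier et al., 2023), and we recall the argument. There is $\theta^*\in(\theta_2,\theta_1)$ with $\mathrm{KL}(\theta^*,\theta_1)=\mathrm{KL}(\theta^*,\theta_2)=c^*$. Apply (5) with $\lambda=(\theta^*,\theta^*+\epsilon,\theta_3,\dots,\theta_K)$, with $\lambda'=\nu$, and with the event that arm 1 is not recommended. By consistency, this event has probability tending to one under $\lambda$. Divide by $t$, then let $t\to\infty$ and $\epsilon\downarrow0$. ∎

### 3.2 Sampling from Tempered Pairs

To choose the candidate without using labels, we put exponential weights on pairs of relabellings that disagree about the best arm. Let
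$$\mathcal D=\{(\pi,\pi'):\pi^{-1}(1)\ne\pi'^{-1}(1)\}.$$
After drawing arms $A_1,\dots,A_s$ and observing $Z_1,\dots,Z_s$, the likelihood of $\nu^\pi$ is $L_s(\pi)=\prod_{i\le s}f_{\theta_{\pi(A_i)}}(Z_i)$.

> **Algorithm 1 (Tempered Pairs).** The parameters are $n$ and $\eta\in(0,1/2]$. Ties are broken by a fixed rule.
>
> For $s=0,\dots,n-1$:
> 1. Let $Q_s$ be the probability on $\mathcal D$ proportional to $(L_s(\pi)L_s(\pi'))^\eta$.
> 2. Let $P^s_{au}=Q_s(\pi(a)=u)$.
> 3. Draw $A_{s+1}\in\arg\max_aC(P^s_a)$.
>
> Return the candidate $\hat\pi^{-1}(1)$, where $\hat\pi$ maximizes $L_n$.

**Theorem 5.** *For every model $\nu$,*
$$\frac1{J(\nu)}-\frac1{2I^*}\ \le\ \kappa_S(\nu)\ \le\ \frac1{J(\nu)}+\frac1{c^*}.$$
*In particular, $|\kappa_S(\nu)-1/J(\nu)|\le\kappa_B(\nu)$ and $1/(2J(\nu))\le\kappa_S(\nu)\le2/J(\nu)$.*

The additive error involves only the two best arms. Hence $1/J$ gives the exact leading term as soon as the problem is much harder than the comparison of these two arms.

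**Proof.** By Lemma 2, Proposition 4 and $J\le I^*\le c^*\le2I^*$, only the upper bound in the display remains to be proved.

The matrix $P^s$ is doubly stochastic. The law $Q_s$ is invariant under exchanging $\pi$ and $\pi'$, and the events $\{\pi(a)=1\}$ and $\{\pi'(a)=1\}$ are disjoint in $\mathcal D$. Thus $P^s_{a1}\le1/2$, and (6) gives
$$C(P^s_{A_{s+1}})\ge J.\tag{7}$$

Define the potential
$$\Psi_s=\Big(\sum_{(\pi,\pi')\in\mathcal D}(L_s(\pi)L_s(\pi'))^\eta\Big)^{1/(2\eta)}.$$
If the candidate is wrong for $\nu^\pi$, then $(\pi,\hat\pi)\in\mathcal D$ and $L_n(\pi)\le\sqrt{L_n(\pi)L_n(\hat\pi)}\le\Psi_n$. The sampling rule is deterministic, so $L_n(\pi)$ is the density of $(Z_1,\dots,Z_n)$ under $\nu^\pi$. Therefore
$$\mathbb P_{\nu^\pi}(\text{the candidate is wrong})\le\int\Psi_n\,d\xi^{\otimes n}.\tag{8}$$

For a symmetric probability $q$ on $\{1,\dots,K\}^2$, with marginal $p$, let
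$$G_\eta(q)=\int\Big(\sum_{u,v}q_{uv}(f_{\theta_u}f_{\theta_v})^\eta\Big)^{1/(2\eta)}d\xi .$$
The integrand is the power mean of order $2\eta$ of the numbers $\sqrt{f_{\theta_u}f_{\theta_v}}$. It is continuous in $q$ and is bounded by the integrable function $\max_uf_{\theta_u}$. As $\eta\downarrow0$, it decreases to the geometric mean $\prod_uf_{\theta_u}^{p_u}$.

So $G_\eta$ is continuous and decreases to the continuous function $q\mapsto e^{-C(p)}$. By Dini's theorem, the convergence is uniform. Given $0<J'<J$, we can thus fix $\eta$ so that $G_\eta(q)\le e^{-J'}$ whenever $C(p)\ge J$.

Now let $q$ be the law of $(\pi(A_{s+1}),\pi'(A_{s+1}))$ under $Q_s$. Its marginal is $P^s_{A_{s+1}}$. By (7),
$$\int\Psi_{s+1}\,d\xi(z_{s+1})=\Psi_s\,G_\eta(q)\le e^{-J'}\Psi_s .$$
Since $\Psi_0\le(K!)^{1/\eta}$, the right side of (8) is at most $(K!)^{1/\eta}e^{-nJ'}$.

We append the confirmation step, with $n+n'=t-K\lfloor\sqrt t\rfloor$ and $nJ'\sim n'c^*$. By Lemma 3, the strategy is consistent, and its error exponent on every $\nu^\pi$ is at least $(1/J'+1/c^*)^{-1}$. Letting $J'\uparrow J$ concludes the proof. ∎

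## 4. Comparison of the Complexities for Closely Spaced Arms

The following result is a fixed-budget counterpart of (1). Its correction term involves the largest spacing between consecutive suboptimal arms,
$$\omega(\nu)=\max_{2\le a<K}\mathrm{KL}(\theta_a,\theta_{a+1}).$$

**Theorem 6.** *For $K\ge3$,*
$$\kappa_S(\nu)\ge\frac1{1+\omega(\nu)H(\nu)}\sum_{a=3}^K\frac1{\mathrm{KL}(\theta_a,\theta_1)}.$$

**Proof.** As in Audibert et al. (2010), we duplicate the second best arm and shift the others, but the shift is fractional. For $a\ge2$, let
$$w_a=\frac1{H\,\mathrm{KL}(\theta_a,\theta_1)},\qquad W_a=\sum_{u>a}w_u .$$
Set $P_1=e_2$ and
$$P_a=w_ae_1+(1-w_a-W_a)e_a+W_ae_{a+1}\qquad(a\ge2),$$
where the last term is absent for $a=K$. The matrix is doubly stochastic, because $w_2+W_2=1$ and $W_{a-1}=w_a+W_a$ for $a\geq 3$.

We have $C(P_1)=0$, and (3) with $\theta=\theta_a$ gives $C(P_a)\le1/H+\omega$. The largest entry of the first column is $w_2$. By Lemma 1, $\kappa_S\ge(1-w_2)/(1/H+\omega)$, which is the claim. ∎

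The equality that KCG found for two Gaussian arms then reappears, asymptotically, in every exponential family.

**Corollary 7.** *Fix $\theta_1$ and a compact interval $\Lambda\subset\Theta\cap(-\infty,\theta_1)$. For each $K$, let $\nu^K$ have best parameter $\theta_1$ and all other parameters in $\Lambda$. Assume that $\max_{2\le a<K}(\theta_a-\theta_{a+1})=o(K^{-1/2})$. Then, as $K\to\infty$,*
$$\kappa_S(\nu^K)\sim\kappa_C(\nu^K)\sim\sum_{a=2}^K\frac1{\mathrm{KL}(\theta_a,\theta_1)}.$$

The proof is in Appendix A. For two arms, the arguments of the divergence are exchanged when passing from one setting to the other. Here they appear in the same order in both.

## 5. Gaussian Bandit Models

The arms are now Gaussian, with means $\mu_a$ and a common known variance $\sigma^2$. Let $x_a=(\mu_1-\mu_a)/(\sigma\sqrt2)$, so that $0=x_1<x_2\le\dots\le x_K$. Then
$$\mathrm{KL}(\theta_u,\theta_v)=(x_u-x_v)^2,\qquad C(p)=\frac12\sum_{u,v}p_up_v(x_u-x_v)^2,\qquad c^*=I^*=\frac{x_2^2}4 .$$
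The constraints in (2) read $1/n_1+1/n_a\le x_a^2$. Take $n_1=1/(\beta x_2^2)$ and $n_a=1/((1-\beta)x_a^2)$, and optimize over $\beta\in(0,1)$. Together with (1), this gives
$$H\le\kappa_C\le\big(\sqrt H+1/x_2\big)^2.\tag{9}$$

### 5.1 An Upper Bound for Separated Clusters

Suppose that the suboptimal arms form clusters of known sizes. If the best arm looks like a suboptimal one, some cluster appears to have one member too many, and sampling can concentrate on that cluster. The next lemma makes this precise: the complexity is bounded by the cost of a single cluster.

For a set $I$ of indices and $u\in I$, let
$$d_u(I)=\min_{v\notin I}|x_u-x_v|,\qquad h(I)=\sum_{u\in I}d_u(I)^{-2},$$
with $h(I)=\infty$ if one of these distances vanishes.

**Lemma 8.** *Partition $\{1,\dots,K\}$ into blocks $I_0=\{1\},I_1,\dots,I_n$. Suppose that $|x_u-x_v|\ge g>0$ whenever $u$ and $v$ are in different blocks. Then*
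$$\kappa_S(\nu)\le\max_{i\ge1}h(I_i)+\frac8{g^2}.$$

**Proof.** We have $1/c^*\le4/g^2$. By Theorem 5, it suffices to show that $1/J\le\max_{i\ge1}h(I_i)+4/g^2$. We may assume that $J<g^2/4$.

Let $P$ be optimal in (6). For each row,
$$J\ge C(P_a)\ge\frac{g^2}2\Big(1-\sum_iP_a(I_i)^2\Big)\ge\frac{g^2}2\Big(1-\max_iP_a(I_i)\Big).$$
So each row gives mass at least $1-2J/g^2>1/2$ to one block, which we call its home. The home is never $I_0$, since $P_{a1}\le1/2$.

There are $K$ rows and only $K-1$ indices outside $I_0$. Hence some block $I\ne I_0$ is the home of a set $R$ of at least $|I|+1$ rows. The columns sum to one, so
$$\sum_{a\in R}(1-P_a(I))\ge1.\tag{10}$$

Keeping only the pairs with exactly one index in $I$ gives
$$J\ge(1-P_a(I))\sum_{u\in I}P_{au}d_u(I)^2.$$
By the Cauchy-Schwarz inequality, it follows that
$$(1-P_a(I))P_a(I)^2\le J\sum_{u\in I}P_{au}d_u(I)^{-2}.$$
Summing over $a\in R$ and using (10) yields $Jh(I)\ge(1-2J/g^2)^2\ge1-4J/g^2$. ∎

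The single block $I_1=\{2,\dots,K\}$ gives
$$\kappa_S\le H+8/x_2^2\le9\kappa_C.\tag{11}$$

### 5.2 The Largest Ratio Between the Two Complexities

Let
$$\gamma=\max_{s>0}\frac{(1-e^{-s})^2}{2s}=0.2036\ldots$$
The maximum is attained at the positive root $s^*=1.256\ldots$ of $e^s=1+2s$.

**Theorem 9.** *As $K\to\infty$,*
$$\sup_\nu\frac{\kappa_C(\nu)}{\kappa_S(\nu)}=\gamma\log K+O\big(\sqrt{\log K}\big),$$
*where the supremum is over $K$-armed Gaussian models. The same holds with $H(\nu)$ in place of $\kappa_C(\nu)$.*

Thus the term $H$ of KCG's Theorem 16 cannot replace $H_2$ in a lower bound over relabellings. Likewise, a consistent strategy that ignores labels can exceed the exponent conjectured by Garivier and Kaufmann (2016). The largest possible factor is $(\gamma+o(1))\log K$.

The upper bound requires a good matrix for an arbitrary model. We build one by sweeping through the arms.

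**Lemma 10.** *Let $\varepsilon\in(0,1)$ and $0<v\le x_2^2$. If $vH>\gamma\log K+2+1/\varepsilon$, there is a doubly stochastic $P$ with $C(P_a)\le v$ and $P_{a1}\le\varepsilon$ for all $a$.*

**Proof.** We construct the rows $P_2,P_3,\dots$ in order. A probability vector $m^k$ on $\{1,\dots,k\}$ records the mass that each column still lacks:
$$\sum_{a=2}^kP_{au}+m^k_u=1\qquad(u\le k).\tag{12}$$
Start with $m^1=e_1$. At step $k\ge2$, choose a vector $z^k$ of maximal total mass $|z^k|$ subject to
$$0\le z^k\le m^{k-1},\qquad z^k_1\le\varepsilon,\qquad\sum_uz^k_u(x_k-x_u)^2\le v .$$
Set
$$P_k=z^k+(1-|z^k|)e_k,\qquad m^k=m^{k-1}-z^k+|z^k|e_k.$$
This preserves (12). Moreover $P_{k1}\le\varepsilon$, and $C(P_k)\le v$ by (3).

If $|z^k|=1$ at some step, then $m^k=e_k$. Setting $P_1=e_k$ and $P_a=e_a$ for $a>k$ completes the required matrix.

Suppose that this never happens. By maximality, at each step either $z^k_1=\varepsilon$ or the quadratic constraint is an equality. We bound $vH=\sum_{k\ge2}v/x_k^2$ by splitting the steps into three groups.

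- The steps with $z_1^k=\varepsilon$ number at most $1/\varepsilon$, because $\sum_kz^k_1\le1$. Each contributes at most one.
- The steps with $x_k^2>Kv$ contribute at most one in total.
- At every other step, the definition of $\gamma$ gives
$$\frac v{x_k^2}=z^k_1+\sum_{u\ge2}z^k_u\Big(1-\frac{x_u}{x_k}\Big)^2\le z_1^k+\gamma\sum_{u\ge2}z^k_u\log\frac{x_k^2}{x_u^2}.$$

Let $\ell_1=0$ and $\ell_u=\log(x_u^2/v)\ge0$ for $u\ge2$, and put $\Phi_k=\sum_um^k_u\ell_u$. The increment
$$\Phi_k-\Phi_{k-1}=\sum_uz^k_u(\ell_k-\ell_u)$$
is nonnegative and is at least $\sum_{u\ge2}z^k_u\log(x_k^2/x_u^2)$. Also $\Phi_1=0$, and $\Phi_k\le\log K$ as long as $x_k^2\le Kv$.

The third group therefore contributes at most $1+\gamma\log K$. Altogether $vH\le\gamma\log K+2+1/\varepsilon$, a contradiction. ∎

**Proof of Theorem 9.** *Upper bound.* For large $K$, let $\varepsilon=(\log K)^{-1/2}$ and $v=(\gamma\log K+3+1/\varepsilon)/H$. Lemma 2 gives
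$$\kappa_S\ge\frac1{2I^*}=\frac2{x_2^2}.$$
If $v>x_2^2$, this implies $\kappa_S\ge1/v$. Otherwise, Lemmas 10 and 1 give $\kappa_S\ge(1-\varepsilon)/v$. In both cases,
$$H/\kappa_S\le\gamma\log K+O\big(\sqrt{\log K}\big).$$
By (9) and $\kappa_S\ge2/x_2^2$, we have $\kappa_C/\kappa_S\le(\sqrt{H/\kappa_S}+1)^2$, which obeys a bound of the same form.

*Lower bound.* Let $q=e^{s^*}=3.51\ldots$ and $N=\lceil\log K\rceil$. Let $n$ be the largest integer with $3Nq^{2n}\le K$, so that
$$n=\frac{\log K-O(\log\log K)}{2s^*}.$$
Put $y_0=0$, and $y_i=q^i$ and $g_i=y_i-y_{i-1}$ for $1\le i\le n$. Then $q=g_1\le\dots\le g_n\le\sqrt K$.

Place the best arm at $x=0$, and place $\lceil Ng_i^2\rceil$ arms at $x=y_i$ for each $1\le i\le n$. This uses at most $3Nq^{2n}\le K$ arms. Place any remaining arms at $y_n+\sqrt K$.

Take these clusters as blocks. The cluster at $y_i$ has $h=\lceil Ng_i^2\rceil/g_i^2\le N+1$, and the extra cluster has $h\le1$. Lemma 8 with $g=q$ gives $\kappa_S\le N+2$. On the other hand,
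$$\kappa_C\ge H\ge\sum_{i=1}^n\frac{Ng_i^2}{y_i^2}\ge nN(1-e^{-s^*})^2.$$
Hence $\kappa_C/\kappa_S\ge H/\kappa_S\ge\gamma\log K-O(\log\log K)$. ∎

### 5.3 Dependence on the Spacings

Both $H$ and $H_2$ are stable under small relative changes of the gaps. The label-free complexity is not: such a change can move it from the order of $H$ to the order of $H_2$.

**Corollary 11.** *Fix $\epsilon\in(0,1]$ and let $N=\lceil\log^2K\rceil$. Define $\nu$ by $x_a=\sqrt{a+N}$ for $a\ge2$. Obtain $\tilde\nu$ by rounding each of these values up to an integer power of $1+\epsilon$. In both models, $H_2\asymp1$ and $H\asymp\log K$. As $K\to\infty$,*
$$\kappa_S(\nu)\sim\log K,\qquad\kappa_S(\tilde\nu)\le8/\epsilon+o(1).$$

**Proof.** For $\nu$ we have $H_2\to1$, $H\sim\log K$ and $\omega\le1/(4N)$. Theorem 6 and (11) give $\kappa_S(\nu)\sim\log K$.

Rounding changes $H$ and $H_2$ by a factor of at most four. In $\tilde\nu$, a cluster at position $y\ge\sqrt N$ has at most $2\epsilon y^2+1$ arms. It lies at distance at least $\epsilon y/2$ from every other arm, so its cost $h$ is at most $8/\epsilon+4/(\epsilon^2N)$. We apply Lemma 8 with $g=\epsilon\sqrt N/2$. ∎

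The argument of Lemma 8 is nearly tight for every model. Let
$$B(\nu)=\min_{(I_i)}\ \max_i\ h(I_i),$$
where the minimum is over partitions of $\{2,\dots,K\}$ into intervals of consecutive indices. Dynamic programming computes $B(\nu)$ in $O(K^3)$ operations.

**Theorem 12.** *There is an absolute constant $c>0$ such that every Gaussian model satisfies*
$$\frac{c\,B(\nu)}{\log\log(8K)}\le\kappa_S(\nu)\le9B(\nu).$$

The proof is in Appendix B.

## 6. Conclusion

Once labels are made uninformative, the fixed-budget complexity equals $1/J(\nu)$, up to the complexity of comparing the two best arms. KCG's fixed-confidence bound extends to this setting, with constant one, for many closely spaced arms. For general Gaussian models, it extends only with a loss of $(\gamma+o(1))\log K$, and this loss is attained.

Our lower bounds rest on Lemma 1, which holds for every budget and every strategy. The upper bounds concern error exponents only: Algorithm 1 is tuned to the unordered parameters, sums over permutations, and has a large prefactor in its error bound. We have not determined the additive term in Theorem 5, nor whether the factor $\log\log K$ in Theorem 12 is needed.

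## Appendix A. Proof of Corollary 7

The constants below depend only on the family, on $\Lambda$ and on $\theta_1$. On the convex hull of $\Lambda\cup\{\theta_1\}$, we have
$$c_1(\theta-\theta')^2\le\mathrm{KL}(\theta,\theta')\le c_2(\theta-\theta')^2.$$
Hence $H\asymp K$, $\omega H\to0$, and $I^*$ is bounded away from zero. Theorem 6 gives $\kappa_S\ge(1-o(1))H$.

*Upper bound on $\kappa_S$.* For large $K$, the matrix in the proof of Theorem 6 is admissible in (6), so $J=O(1/K)$. Let $P$ be optimal. Put $\lambda_a=\bar\theta(P_a)$ and $\varphi(\theta)=1/\mathrm{KL}(\theta,\theta_1)$.

By Lemma 2, $P_{a1}=O(1/K)$. So for large $K$, the interval $\Lambda$ and all the $\lambda_a$ lie in a fixed compact interval to the left of $\theta_1$. On this interval, $\varphi$ is bounded and Lipschitz.

By (3), $\sum_uP_{au}\mathrm{KL}(\lambda_a,\theta_u)\le J$. This gives
$$P_{a1}\le J\varphi(\lambda_a),\qquad\sum_uP_{au}|\theta_u-\lambda_a|\le\sqrt{J/c_1}.$$
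The second inequality implies $\varphi(\lambda_a)\le\sum_{u\ge2}P_{au}\varphi(\theta_u)+O(K^{-1/2})$. Summing over $a$ yields
$$1=\sum_aP_{a1}\le J\big(H+O(\sqrt K)\big).$$
By Theorem 5, $\kappa_S\le H+O(\sqrt K)$.

*Upper bound on $\kappa_C$.* The infimum in (2) is attained in $[\theta_a,\theta_1]$. On this interval, $\mathrm{KL}(\theta_a,\theta)\ge\mathrm{KL}(\theta_a,\theta_1)-c_3(\theta_1-\theta)$. So the infimum is at least
$$n_a\mathrm{KL}(\theta_a,\theta_1)-\frac{c_3^2n_a^2}{4c_1n_1}.$$
Choose $n_1=\sqrt K$ and $n_a=(1+M/\sqrt K)\varphi(\theta_a)$. For a large enough constant $M$ and all large $K$, this choice is feasible. Thus $\kappa_C\le H+O(\sqrt K)$, and (1) concludes the proof. ∎

## Appendix B. Proof of Theorem 12

In an optimal partition, points of different blocks, including the block $\{1\}$, are at distance at least $B^{-1/2}$. The upper bound then follows from Lemma 8.

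For the lower bound, Theorem 5 shows that it suffices to prove $JB=O(\log\log(8K))$. The product $JB$ is invariant under rescaling of the $x_a$, so we assume that $B=2$.

### B.1 Reduction to a Covering Problem

Set $D(k)=0$ if $k=1$, or if $\{2,\dots,k\}$ can be partitioned into intervals with $h\le1$. Set $D(k)=1$ otherwise. Then $D(K)=1$.

Give each of the $K$ rows a *center* in $\{2,\dots,K\}$, so that $u$ is the center of exactly $1+D(u)-D(u-1)$ rows. An interval $I=\{l+1,\dots,r\}$ with $l\ge1$ contains the centers of $|I|+D(r)-D(l)$ rows. Call it *overfull* if $D(l)=0$ and $D(r)=1$. In that case $h(I)>1$, by the definition of $D$. Every other interval $I$, including those that contain 1, holds at most $|I|$ centers.

For a row $a$ with center $u$, put $\delta_a(I)=d_u(I)$ if $u\in I$, and $\delta_a(I)=\infty$ otherwise.

Let $I$ be overfull. Every initial or final segment of $I$ holds at least as many centers as indices. Each set $\{u\in I:d_u(I)\le y\}$ is a disjoint union of two such segments, possibly empty. Consequently,
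$$\sum_a\delta_a(I)^{-2}\ge h(I)>1.\tag{13}$$

Suppose that we can find random radii $R_a$, each taking finitely many values, such that
$$\mathbb E R_a^2\le v\ \text{ for all }a,\qquad\sum_a\mathbb P(R_a\ge\delta_a(I))\ge1\ \text{ for all overfull }I.\tag{14}$$
We claim that $J\le v$.

Split the unit mass of row $a$ according to the law of $R_a$. Allow each piece to go to any column whose position is within that radius of the position of the center. By the fractional form of Hall's theorem, the pieces can be assigned to columns of capacity one, provided that the mass confined to any set $U$ of columns is at most $|U|$.

The allowed sets are intervals, so it suffices to check this when $U$ is an interval. It is automatic unless $U$ is overfull, and then it follows from (14). The total mass is $K$, so we obtain a doubly stochastic matrix $P$.

By (3), $C(P_a)\le v$. Also $P_{a1}\le\mathbb P(R_a\ge x_2)\le v/x_2^2$. If $v\le x_2^2/2$, then $P$ is admissible in (6). Otherwise $J\le I^*\le v$. This proves the claim.

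### B.2 Choice of the Radii

Let $n=\lceil\log_4(2K)\rceil$ and $k=\lceil\log_2(40n^2)\rceil$. The radii will take values in $\{1,2,4,\dots,2^n\}$. Since they are at least one, we need only consider the family $\mathcal I$ of overfull intervals for which all $\delta_a(I)>1$. If $\mathcal I$ is empty, we take $R_a=1$.

Rows with $\delta_a(I)>2^n$ contribute at most $1/2$ to (13). Hence every $I\in\mathcal I$ satisfies
$$\sum_a\sum_{i=1}^n4^{-i}\,\mathbf 1\{2^{i-1}<\delta_a(I)\le2^i\}\ge\frac18.\tag{15}$$
The next lemma replaces this sum over scales by a maximum. It is in the spirit of the comparison of Riesz potentials with fractional maximal functions by Muckenhoupt and Wheeden (1974).

**Lemma 13.** *For a probability $\rho$ on $\mathcal I$, let $M_a=\max_{1\le i\le n}4^{-i}\rho(\delta_a\le2^i)$. Then $\sum_aM_a\ge1/(16(k+1))$.*

**Proof.** Let $i_a$ be the largest $i\le n$ with $4^{-i}\rho(\delta_a\le2^i)\ge M_a/n$. Call $I$ *bad* if $2^{i-1}<\delta_a(I)\le2^i$ for some row $a$ and some $1\le i\le i_a-k$.

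Integrate (15) over the intervals that are not bad. For row $a$, the scales $i_a-k<i\le i_a$ contribute at most $kM_a$. The scales $i>i_a$ contribute at most $M_a$ in total. Thus
$$\frac{\rho(\text{not bad})}8\le(k+1)\sum_aM_a,$$
and it remains to show that $\rho(\text{bad})\le1/2$.

Fix $j\le n$ and $1\le i\le j-k$. Cut the real line into half-open cells of length $2^{i-1}$. In each cell, consider the rows with $i_a=j$ whose centers are located there, and retain a leftmost and a rightmost one.

Suppose that one of the rows considered has $2^{i-1}<\delta_a(I)\le2^i$. Then all centers located in its cell belong to $I$, and the nearest point outside $I$ lies outside the cell. So one of the retained rows $a'$ has $\delta_{a'}(I)\le2^i$. Each retained row satisfies
$$\rho(\delta_{a'}\le2^i)\le4^iM_{a'}\le n\,4^{i-j}\rho(\delta_{a'}\le2^j).$$

For a given $I$, the rows with $\delta_{a'}(I)\le2^j$ have their centers in at most two segments of length $2^j$. At most $4(2^{j-i+1}+1)\le10\cdot2^{j-i}$ of them are retained. Summing over the retained rows, the pair $(i,j)$ contributes at most $10n2^{i-j}$ to $\rho(\text{bad})$.

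Summing over $i$ and $j$ gives $\rho(\text{bad})\le20n^22^{-k}\le1/2$. ∎

Let $v_0=16(k+1)$. Consider the finite game in which one player chooses a scale $i(a)\in\{1,\dots,n\}$ for every row and the other chooses $I\in\mathcal I$. The first player receives $\sum_a4^{-i(a)}\mathbf 1\{\delta_a(I)\le2^{i(a)}\}$.

By Lemma 13 and the minimax theorem, there are probability vectors $w_a$ on $\{1,\dots,n\}$ such that
$$v_0\sum_a\sum_iw_a(i)\,4^{-i}\,\mathbf 1\{\delta_a(I)\le2^i\}\ge1\qquad\text{for all }I\in\mathcal I.$$
Define the law of $R_a$ by
$$\mathbb P(R_a\ge2^j)=\min\Big\{1,\ v_0\sum_{i\ge j}w_a(i)4^{-i}\Big\}\qquad(1\le j\le n).$$
The covering condition in (14) holds, and $\mathbb ER_a^2\le1+\frac43v_0$. Therefore $J\le1+\frac43v_0=O(\log\log(8K))$. ∎
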